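\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}

\title{Conformal predictions for longitudinal data\\ with unobserved group and time effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct Audited Panel Conformal Inference (APCI), a conformal method for $N$ time series observed at $T$ dates. Batra, Mercuri and Khraishi obtained finite-width intervals with asymptotic cross-sectional and conditional longitudinal coverage, under conditions on dependence and on a fitted quantile forest. In their cross-sectional setting we prove finite-sample guarantees that also condition on \emph{unobserved} group traits and time shocks. APCI has finite intervals and, for exchangeable groups, coverage exactly $1-\alpha$ at every date. On every dataset, its $N\times T$ matrix of coverage errors has operator norm at most the expected norm for an oracle with perfect conditional coverage, plus a logarithmic term. This controls all sets of groups over all sets of dates at once, even sets chosen in hindsight. When $N$ and $T$ grow proportionally, the leading term is $\sqrt{\alpha(1-\alpha)}(\sqrt N+\sqrt T)$, and no conditionally consistent threshold method has a smaller constant. For bounded scores with bounded densities, APCI also attains the minimax rate of mean-square conditional coverage error over nuclear-norm balls, with no stationarity or mixing assumption.
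\end{abstract}

\section{Introduction}\label{sec:intro}

Forecasts in medicine and finance are often issued for many patients or assets, day after day. Conformal prediction \citep{Vovk2005} attaches intervals to such forecasts whose coverage does not depend on the model being right. Correct average coverage, however, says little about where the failures fall.

For longitudinal data, \citet{Lin2022} distinguished coverage across groups at one date from coverage of one group over time. The LPCI method of \citet{Batra2023} addresses both with finite intervals. Its main theorem states that coverage conditional on the features, which include a group label, tends to $1-\alpha$ as $T\to\infty$. The theorem assumes a time-invariant, regular conditional law, decaying covariances, and conditions on the weights of a quantile forest. Its cross-sectional guarantee is also asymptotic.

Neither type of coverage detects an \emph{interaction} between groups and dates. Suppose that the groups are of two hidden types and the dates fall into two hidden regimes, in equal proportions. Let a method miss at rate $2\alpha$ when type and regime agree, and never otherwise. Every group and every date has coverage $1-\alpha$, yet half of the panel suffers twice the promised error rate. Unobserved exposures to common shocks produce patterns of this kind.

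We remove such patterns by controlling the whole matrix of coverage errors. Our method, APCI, has finite intervals and three guarantees.
\begin{enumerate}
\item \textbf{Without any assumption on the data}, it matches an oracle's error in operator norm, and for each group, on each feature cell, up to a logarithmic term (Theorem~\ref{thm:audit}). The leading constant for the operator norm is optimal (Theorem~\ref{thm:sharp}).
\item Its coverage \textbf{conditional on the past, the features and the latent effects} converges to $1-\alpha$ in mean square over the panel (Theorem~\ref{thm:cond}). The rate is minimax over nuclear-norm balls (Theorem~\ref{thm:lower}).
\item Its cross-sectional coverage is \textbf{exact at every date} under exchangeability of groups (Theorem~\ref{thm:cross}).
\end{enumerate}
The conditional guarantees average over dates, whereas the LPCI theorem concerns a single late date. We show that some averaging is unavoidable once latent effects are allowed.

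\subsection{Related work}

LPCI builds on the single-series method of \citet{Xu2023}. For panels, the TQA-E method of \citet{Lin2022} controls each group's long-run error frequency but may output infinite intervals. \citet{Tu2026} treat non-exchangeable groups and intermittent feedback. Their finite intervals have long-run coverage under a feasibility condition, and their past-conditional bound contains a mismatch term that is controlled through observable feature profiles. \citet{LiuXu2026} obtain date-wise marginal coverage of panel counterfactuals from exchangeability of groups.

For one adversarial stream, \citet{Gibbs2021} introduced long-run coverage, and \citet{Gui2026} determined its cost in conditional accuracy. \citet{Bastani2022} and \citet{Bharti2026} control coverage on prescribed subpopulations. One could apply such methods entry by entry, treating every sub-panel as a subpopulation. Their guarantees would give neither exact coverage at each date nor our sharp constant. Nuclear-norm regret bounds are known in online matrix prediction \citep{CesaBianchi2011,Hazan2012,Foster2018}, and \citet{Belloni2023} estimate latent panel quantiles under a statistical model. To our knowledge, it is new that oracle-level control of the error matrix is compatible with exact conformal validity, finite widths and minimax conditional accuracy.

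We borrow several ideas. Forecasting so as to defeat a test martingale is defensive forecasting \citep{VTS2005}; see \citet{LDO2026} for betting in conformal prediction. Averaging a potential over a random future goes back to \citet{Cover1965}. Randomised thresholding of quantile-regression dual variables is due to \citet{GCC2025}. Our penalty is the potential of \citet{Hart1989}, and the bound on its leave-one-out loss resembles the payment identity of \citet{Myerson1981}. Our intercept is averaged under the exponential mechanism of \citet{McSherry2007}. The minimax lower bound is a block construction of the type used in matrix estimation \citep{Chatterjee2015}.

\section{Methodology}\label{sec:method}

We observe $(X_t^{(g)},Y_t^{(g)})\in\R^d\times\R$ for groups $g\in G=\{1,\dots,N\}$ and dates $t\ge1$. Fix $\alpha\in(0,1)$ with $N\min(\alpha,1-\alpha)>1$, and put $\sigma=\sqrt{\alpha(1-\alpha)}$ and $n=\min(N,T)$. Before the responses at date $t$ are seen, a base model supplies finite endpoints $\underline Y_t^{(g)}\le\overline Y_t^{(g)}$. These may come from a quantile forest, or both may equal a point forecast. Following \citet{Romano2019}, we use the score and interval
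\[
S_{gt}=\max\{\underline Y_t^{(g)}-Y_t^{(g)},\,Y_t^{(g)}-\overline Y_t^{(g)}\},\qquad
\widehat C_t^{(g)}=[\underline Y_t^{(g)}-Q_{gt},\ \overline Y_t^{(g)}+Q_{gt}].
\]
The interval, which may be empty, covers exactly when $S_{gt}\le Q_{gt}$. A \emph{threshold method} is a rule for choosing $Q_{gt}$.

We work in the \textbf{cross-sectional setting}, with one test group and $N-1$ observed calibration groups. Thus $Q_{gt}$ may use all data before date $t$, all features at date $t$, the date-$t$ responses of the \emph{other} groups, and independent randomness $U$. Each group can play the role of test group, and we analyse these $N$ intervals together.

Let $B_1=\R^d$, and let $B_2,B_3,\dots$ enumerate the half-open dyadic cubes. Put $m^j_{gt}=\one\{X_t^{(g)}\in B_j\}$. We write $\circ$ for the entrywise product, and $\|\cdot\|_{\op}$, $\|\cdot\|_*$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, nuclear, Frobenius and entrywise $\ell_1$ norms.

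\begin{definition}[Coverage error matrix]
For a fixed dataset, $H_T$ is the $N\times T$ matrix with entries
\[
H_{gt}=\Pr\nolimits_U(Y_t^{(g)}\notin\widehat C_t^{(g)})-\alpha .
\]
Its restriction to the feature cell $B_j$ is $H_T^j=m^j\circ H_T$.
\end{definition}

Column sums of $H_T$ measure cross-sectional error, and row sums measure longitudinal error. The operator norm controls every sub-panel, since
\begin{equation}\label{eq:subpanel}
\Big|\sum_{g\in A,\,t\in J}m^j_{gt}H_{gt}\Big|\le\sqrt{|A||J|}\,\|H_T^j\|_{\op}
\qquad\text{for all }A\subseteq G,\ J\subseteq\{1,\dots,T\}.
\end{equation}
The example in Section~\ref{sec:intro} has zero row and column sums but operator norm $\alpha\sqrt{NT}$.

Our benchmark is an oracle whose conditional coverage is always exactly $1-\alpha$. Its centred misses form an $N\times T$ matrix $\Xi_T$ of independent $\mathrm{Bernoulli}(\alpha)-\alpha$ entries. Let $\xi$ denote one such column, and put $\omega_{N,T}=\E\|\Xi_T\|_{\op}$. By standard results recalled in Appendix~\ref{app:proofs},
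\begin{equation}\label{eq:omega}
\omega_{N,T}\le\sqrt{\pi/2}\,(\sqrt N+\sqrt T),\qquad
\frac{\omega_{N,T}}{\sqrt N+\sqrt T}\to\sigma\quad\text{as }T\to\infty,\ N/T\to\gamma\in(0,\infty).
\end{equation}

\begin{definition}[Conditional coverage error]\label{def:err}
For random data, let $\mathcal G_{gt}$ be a $\sigma$-field for which $\underline Y_t^{(g)}$, $\overline Y_t^{(g)}$ and $Q_{gt}$ are measurable. It may contain the whole past, the features, the other groups' current responses and any latent variables. Set
\[
\Err_{N,T}=\frac1{NT}\sum_{g\in G,\,t\le T}\E\Big[\big(\Pr(Y_t^{(g)}\in\widehat C_t^{(g)}\mid\mathcal G_{gt})-(1-\alpha)\big)^2\Big].
\]
\end{definition}

This error conditions on the interval itself. It cannot be made small by randomising between very wide and empty intervals.

\subsection{APCI algorithm}

\textbf{Audits.} An \emph{audit} is a triple $(f,T,j)$, where $f:\R^{N\times T}\to\R$ is convex and $1$-Lipschitz for $\|\cdot\|_F$. It compares $f(H_T^j)$ with $\E f(\Xi_T)$. APCI takes a countable list of audits $(f_i,T_i,j_i)$, with weights $w_i>0$ summing to at most one. Unless stated otherwise we use the \emph{standard list}, which contains, for every $T$ and $j$,
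\begin{itemize}
\item $f(M)=\|M\|_{\op}$, with weight $[2j(j+1)T(T+1)]^{-1}$;
\item $f(M)=T^{-1/2}|\sum_tM_{gt}|$ for each $g$, with weight $[2Nj(j+1)T(T+1)]^{-1}$.
\end{itemize}
Each audit defines the convex function
\[
\phi_i(M)=\tfrac12\exp\Big\{\tfrac14\big(f_i(M)-\E f_i(\Xi_{T_i})\big)_+^2\Big\}.
\]
Let $D=[-\alpha,1-\alpha]^N$ be the set of possible error columns. For $\eta\in D$ and $t\le T_i$, put
\[
\psi_{i,t}(\eta)=\E\,\phi_i\big([\,H^{j_i}_{t-1},\ m^{j_i}_{\cdot t}\circ\eta,\ \xi_{t+1},\dots,\xi_{T_i}\,]\big),
\]
where the expectation is over independent copies $\xi_{t+1},\dots,\xi_{T_i}$ of $\xi$. For $t>T_i$, put $\psi_{i,t}\equiv\phi_i(H^{j_i}_{T_i})$. The potential at date $t$ is
\begin{equation}\label{eq:Psi}
\Psi_t(\eta)=\frac{\|\eta\|_2^2}{Nt^2}+\sum_iw_i\psi_{i,t}(\eta).
\end{equation}

\textbf{Penalty.} For $A\subseteq G$, let $\Psi_t^A(\eta)=\E\Psi_t(\eta_A,\xi_{G\setminus A})$, in which the coordinates outside $A$ are replaced by those of $\xi$. Define
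\begin{equation}\label{eq:P}
P_t=\sum_{\emptyset\ne A\subseteq G}c_{|A|}\Psi_t^A,\qquad c_k=\frac{(k-1)!\,(N-k)!}{N!}.
\end{equation}
For a score vector $s\in\R^N$, let
\begin{equation}\label{eq:V}
V_t(s)=\max_{\eta\in D}\{\langle\eta,s\rangle-P_t(\eta)\},
\end{equation}
and call the maximiser $\eta_t(s)$. It assigns misses to large scores, except where this would help an audit to reject.

\textbf{Intercept.} Exact cross-sectional coverage calls for an error column that sums to zero. We obtain one by averaging over a common shift of the scores:
\begin{equation}\label{eq:h}
h_t(s)=\int_\R\eta_t(s-\mu\one)\,\nu_{t,s}(d\mu),\qquad
\nu_{t,s}(d\mu)\propto\exp\{-V_t(s-\mu\one)/\sqrt N\}\,d\mu ,
\end{equation}
where $\nu_{t,s}$ is normalised to be a probability measure. This measure changes little when one score changes, which is what lets us bound the leave-one-out loss on arbitrary data.

\textbf{Threshold.} Let $s^{g\leftarrow z}$ be $s$ with coordinate $g$ replaced by $z$, and let the $U_{gt}$ be independent and uniform on $(0,1)$. Set
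\begin{equation}\label{eq:Q}
Q_{gt}=\max\{z\in\R:\ \alpha+h_{t,g}(S_{\cdot t}^{g\leftarrow z})\le U_{gt}\}.
\end{equation}
This does not use $S_{gt}$. Algorithm~\ref{alg} collects the steps. It needs no horizon, rank or bound on the scores.

\begin{algorithm}[t]
\caption{Audited Panel Conformal Inference (APCI).}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Require:} Base model, level $\alpha$, weighted list of audits, test group $g$.
\Statex \textbf{Output:} Intervals $\widehat C_t^{(g)}$ for $t\ge1$.
\For{$t=1,2,\dots$}
\State Observe the date-$t$ features and form $P_t$ by Eqs.~(\ref{eq:Psi})--(\ref{eq:P}).
\State Observe the scores of the groups other than $g$.
\State Compute $Q_{gt}$ by Eqs.~(\ref{eq:V})--(\ref{eq:Q}) and report $\widehat C_t^{(g)}$.
\State Observe $Y_t^{(g)}$ and store the error column $H_{\cdot t}=h_t(S_{\cdot t})$.
\EndFor
\end{algorithmic}
\end{algorithm}

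\subsection{Theory}\label{sec:theory}

The guarantees follow from one deterministic inequality. Proofs are in Appendix~\ref{app:proofs}.

Let $\rho(z)=z_+-\alpha z$ be the pinball loss. Up to a term free of $Q$, the loss $\rho(S-Q)$ equals $\alpha Q+(S-Q)_+$, so it charges for both width and misses. We also use a version softly capped at scale $\sqrt N$:
\[
\ell(z)=\rho(\operatorname{sign}z)\,\sqrt N\big(1-e^{-|z|/\sqrt N}\big),\qquad
\rho(z)-\frac{z^2}{2\sqrt N}\le\ell(z)\le\rho(z).
\]
Sums over $g,t$ run over $g\in G$ and $t\le T$.

\begin{proposition}\label{prop:master}
For any list of audits and any dataset, every $Q_{gt}$ is finite, the error column is $H_{\cdot t}=h_t(S_{\cdot t})$, and $\sum_gH_{gt}=0$. Moreover, for every $T$,
\begin{equation}\label{eq:master}
\sum_{g,t}\E_U\ell(S_{gt}-Q_{gt})+\sum_{i:\,T_i=T}w_i\phi_i(H_T^{j_i})\le\sum_{g,t}H_{gt}S_{gt}+T\sqrt N+2 .
\end{equation}
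\end{proposition}

The second sum on the left controls coverage, and the first controls width. To state the consequences, put
\[
\Lambda_T=\log\Big(2+T\sqrt N+\sum_{g,t}|S_{gt}|\Big),\qquad
\Delta_{j,T}=2\sqrt{\Lambda_T+2\log(4jNT)} .
\]
If the scores are at most polynomial in $NT$, then $\Delta_{j,T}=O(\sqrt{\log(jNT)})$. For $M\in\R^{N\times T}$, define
\[
\Gamma(M)=\frac1{NT}\inf_{(L_j)}\Big\{\Big\|M-\sum_jm^j\circ L_j\Big\|_1+\sum_j(\omega_{N,T}+\Delta_{j,T})\|L_j\|_*\Big\},
\]
where the infimum is over finite families of matrices. Thus $\Gamma(M)$ is small when $M$ is nearly of low rank on each of a few feature cells.

\begin{theorem}[Assumption-free longitudinal and sub-panel coverage]\label{thm:audit}
The following hold on every dataset.
\begin{enumerate}
\item[(a)] For any list of audits and every $i$,
\[
f_i(H_{T_i}^{j_i})\le\E f_i(\Xi_{T_i})+2\sqrt{\Lambda_{T_i}+\log(2/w_i)} .
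\]
\item[(b)] For the standard list and all $T$, $j$ and $g$,
\[
\|H_T^j\|_{\op}\le\omega_{N,T}+\Delta_{j,T},\qquad
\Big|\frac1T\sum_{t\le T}\one\{X_t^{(g)}\in B_j\}H_{gt}\Big|\le\frac{\sigma+\Delta_{j,T}}{\sqrt T}.
\]
\item[(c)] For the standard list, every $T$ and every matrix $M$ of competing thresholds,
\[
\frac1{NT}\sum_{g,t}\big[\E_U\ell(S_{gt}-Q_{gt})-\rho(S_{gt}-M_{gt})\big]\le\Gamma(M)+\frac3{\sqrt N}.
\]
\end{enumerate}
\end{theorem}

The second bound in (b) is a finite-sample, time-averaged form of coverage conditional on group and features. It applies with $N$ fixed. For polynomially bounded scores, the first bound and Eq.~(\ref{eq:subpanel}) give coverage $1-\alpha+O(n^{-1/2})$ on every sub-panel containing a fixed fraction of the entries. Such a sub-panel may be defined by hidden variables, or by the outcomes themselves. Appendix~\ref{app:extra} gives the corresponding bound for realised misses.

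Next we bound the conditional coverage of individual intervals. Assumption~\ref{ass} asks that the scores lie in $[-1,1]$ and have conditional densities at most $\kappa$. Let $Q^*$ be the $N\times T$ matrix of their conditional $(1-\alpha)$-quantiles. It vanishes when the base intervals are exactly right.

\begin{theorem}[Conditional coverage given latent effects]\label{thm:cond}
Under Assumption~\ref{ass},
\[
\Err_{N,T}\le2\kappa\big(\E\,\Gamma(Q^*)+5/\sqrt N\big).
\]
In particular:
\begin{enumerate}
\item[(a)] If $\|Q^*\|_*\le R\sqrt{NT}$ almost surely, with $R\ge1$, then $\Err_{N,T}\le28\kappa R/\sqrt n$.
\item[(b)] Suppose that $X_t^{(g)}\in[0,1]^d$ and
\[
Q^*_{gt}=q_g(X_t^{(g)},v_t)+q'_t(X_t^{(g)},u_g),
\]
where $u_g,v_t\in[0,1]^k$ are unobserved. Suppose that the functions $q_g,q'_t$, which may be random, are bounded by one and share a fixed modulus of continuity. Then $\Err_{N,T}\to0$ as $n\to\infty$, uniformly over all such laws.
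\end{enumerate}
\end{theorem}

Part (a) covers every $Q^*$ of rank $r$, with $R=\sqrt r$. In part (b), the case $Q^*_{gt}=q_g(X_t^{(g)})$ is the fixed-effects structure behind LPCI. In addition, the shocks $v_t$ may follow any path, and the function $q'_t$ may be different at every date.

\begin{theorem}[Exact cross-sectional coverage]\label{thm:cross}
Suppose that the trajectories $(X_t^{(g)},S_{gt})_{t\ge1}$ are exchangeable in $g$. Then, for all $g$ and $t$,
\[
\Pr(Y_t^{(g)}\in\widehat C_t^{(g)})=1-\alpha .
\]
Further, let $J\subseteq\{1,\dots,T\}$ be fixed and nonempty, and let $\mathcal A$ be any event of positive probability such that $U$ is independent of the data and $\mathcal A$ jointly. Then, for each $g$,
\[
\Big|\frac1{|J|}\sum_{t\in J}\Pr(Y_t^{(g)}\in\widehat C_t^{(g)}\mid\mathcal A)-(1-\alpha)\Big|
\le\sqrt{\frac{\E(\omega_{N,T}+\Delta_{1,T})^2}{N|J|\Pr(\mathcal A)}} .
\]
\end{theorem}

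The hypothesis holds when the groups are exchangeable and the base model treats them symmetrically. No group label is needed among the features. The event $\mathcal A$ may describe any trait of the test group, observed or not.

\section{Results}\label{sec:results}

We assess APCI against lower bounds, and report no experiments. We ask two questions:
\begin{enumerate}
\item Can a conditionally accurate method have a smaller error matrix?
\item Can any method achieve conditional coverage at a faster rate?
\end{enumerate}

\subsection{Optimality of Sub-panel Coverage}

\textbf{Setup.} Let the scores be i.i.d.\ with a continuous distribution function $F$. Consider any threshold method for which $Q_{gt}$ is independent of $S_{gt}$, and let $\mathcal G_{gt}$ also be independent of $S_{gt}$. The method may know $F$.

\begin{theorem}[Sharpness of the constant]\label{thm:sharp}
If $\Err_{N,T}\to0$ as $T\to\infty$ with $N/T\to\gamma\in(0,\infty)$, then for every $\varepsilon>0$,
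\[
\Pr\big(\|H_T\|_{\op}\ge(\sigma-\varepsilon)(\sqrt N+\sqrt T)\big)\to1 .
\]
\end{theorem}

\textbf{Discussion.} In the same limit, Theorem~\ref{thm:audit} and Eq.~(\ref{eq:omega}) give $\|H_T\|_{\op}\le(\sigma+o(1))(\sqrt N+\sqrt T)$ for APCI on all datasets with scores of size $e^{o(N)}$. To leading order, APCI therefore does as well on the worst such dataset as any conditionally consistent threshold method can do on i.i.d.\ data.

\subsection{Optimality of Conditional Coverage}

\textbf{Setup.} Take constant features and the base interval $\{0\}$, so that $S_{gt}=|Y_t^{(g)}|$. A competing method may output any interval, using every other entry of the panel, including future ones, and independent randomness. Let $\mathcal G_{gt}$ be generated by this information.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\alpha\le1/5$ and $1\le R\le\sqrt n$. For every such method there is a law with independent entries that satisfies Assumption~\ref{ass} with $\kappa=2$, has $\|Q^*\|_*\le R\sqrt{NT}$, and gives
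\[
\Err_{N,T}\ge\frac{\alpha^2R}{128\sqrt n}.
\]
Also, for any given date there is a law satisfying Assumption~\ref{ass} with $\kappa=2$ and $\operatorname{rank}Q^*\le2$ under which the mean-square conditional coverage error at that date, averaged over groups, is at least $\alpha^2/64$.
\end{theorem}

\textbf{Discussion.} For fixed $\alpha\le1/5$, the minimax rate is thus $R/\sqrt{\min(N,T)}$, and APCI attains it without knowing $R$. Exact coverage and the assumption-free guarantees cost nothing in rate. The theorem also shows that both dimensions of the panel must grow, and that no guarantee of this generality can hold at a single date.

\section{Conclusion}

APCI replaces the asymptotic guarantees of \citet{Batra2023}, in the cross-sectional setting, by finite-sample ones that extend to unobserved group and time effects. Its intervals remain finite. Its sub-panel guarantee has the optimal leading constant in operator norm, and its conditional guarantee has the optimal rate over nuclear-norm balls.

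The method has two main limitations. Evaluating the penalty in Eq.~(\ref{eq:P}) directly is exponentially expensive, and the method uses the calibration groups' current responses. Appendix~\ref{app:extra} gives a closed-form penalty that loses a factor of order $\sqrt{\log(N+T)}$, and a version for forecasting with $N$ fixed. We do not know whether the sharp constant can be reached in polynomial time.

\appendix
\section{Supplementary Material}
\subsection{Assumptions and proofs}\label{app:proofs}

\begin{assumption}\label{ass}
For all $g$ and $t$, almost surely, $|S_{gt}|\le1$ and the conditional distribution function $F_{gt}$ of $S_{gt}$ given $\mathcal G_{gt}$ is $\kappa$-Lipschitz. We write $Q^*_{gt}=\min\{z:F_{gt}(z)=1-\alpha\}$.
\end{assumption}

This assumption is not used in Proposition~\ref{prop:master} or in Theorems~\ref{thm:audit} and~\ref{thm:cross}. We rely on four published results.

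\begin{enumerate}
\item[(F1)] If $Z$ has independent coordinates, each confined to an interval of length one, and $f$ is convex and $1$-Lipschitz, then $\Pr(f(Z)>\E f(Z)+x)\le e^{-x^2/2}$ for $x>0$ \citep[Theorem 6.10]{BLM2013}. Integrating this tail gives $\E\exp\{c(f(Z)-\E f(Z))_+^2\}\le(1-2c)^{-1}$ for $0<c<1/2$.
\item[(F2)] If $v(s,\mu)$ is jointly convex, then $-\log\int e^{-v(s,\mu)}d\mu$ is convex in $s$ \citep{Prekopa1973}.
\item[(F3)] A standard Gaussian $N\times T$ matrix has expected operator norm at most $\sqrt N+\sqrt T$ \citep[Theorem 7.3.1]{Vershynin2018}.
\item[(F4)] Let $T\to\infty$ with $N/T\to\gamma\in(0,\infty)$. Then $\|\Xi_T\|_{\op}/(\sqrt N+\sqrt T)\to\sigma$ in probability, and the spectral distribution of $\Xi_T\Xi_T^\top/T$ converges in probability to the Marchenko--Pastur law, whose support has right endpoint $\sigma^2(1+\sqrt\gamma)^2$ \citep[Chapters 3 and 5]{Bai2010}.
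\end{enumerate}

Let $Z$ be an $N\times T$ matrix with independent centred entries, each confined to an interval of length one. Let $Z'$ be an independent copy, and let $\epsilon$ be a matrix of independent uniform signs. Symmetrisation, contraction and Jensen's inequality against a Gaussian matrix, followed by (F3), give
\begin{equation}\label{eq:sym}
\E\|Z\|_{\op}\le\E\|\epsilon\circ(Z-Z')\|_{\op}\le\E\|\epsilon\|_{\op}\le\sqrt{\pi/2}\,(\sqrt N+\sqrt T).
\end{equation}
This proves the first part of Eq.~(\ref{eq:omega}). The second follows from (F4), with uniform integrability supplied by (F1) and Eq.~(\ref{eq:sym}).

The next two lemmas concern a single date, so we drop $t$. For a function $P$ on $D$, write
\[
\E_gP(\eta)=(1-\alpha)P(\eta^{g\leftarrow-\alpha})+\alpha P(\eta^{g\leftarrow1-\alpha}).
\]

\begin{lemma}\label{lem:penalty}
Let $\Psi$ be continuous and strictly convex on $D$, and define $P$ by Eq.~(\ref{eq:P}). Then $P$ is continuous and strictly convex, and $\sum_g(\E_gP-P)=\E\Psi(\xi)-\Psi$.
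\end{lemma}

\begin{proof}
Each $\Psi^A$ is continuous and convex, and $\Psi^G=\Psi$ has a positive coefficient. This gives the first claim. Since $\E_g\Psi^A=\Psi^{A\setminus\{g\}}$,
\[
\sum_g(P-\E_gP)=\sum_{A\neq\emptyset}c_{|A|}\sum_{g\in A}\big(\Psi^A-\Psi^{A\setminus\{g\}}\big).
\]
If $|A|=k$ with $0<k<N$, the coefficient of $\Psi^A$ on the right is $kc_k-(N-k)c_{k+1}=0$. The coefficient of $\Psi^G$ is $Nc_N=1$, and that of $\Psi^\emptyset=\E\Psi(\xi)$ is $-Nc_1=-1$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $P$ be any continuous, strictly convex function on $D$. Define $V$, $\eta$, $\nu_s$, $h$ and $Q_g$ by Eqs.~(\ref{eq:V})--(\ref{eq:Q}), with score vector $s$.
\begin{enumerate}
\item[(a)] $\sum_gh_g(s)=0$.
\item[(b)] $Q_g$ is well defined and finite, and $\Pr_U(Q_g<z)=\alpha+h_g(s^{g\leftarrow z})$ for all $z$.
\item[(c)] If $\Psi$ is continuous and convex, and $\sum_g(\E_gP-P)\le K-\Psi$ on $D$ for a constant $K$, then
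\[
\sum_g\E_U\ell(s_g-Q_g)+\Psi(h(s))\le\langle h(s),s\rangle+\sqrt N+K .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=N^{-1/2}$, and let $e_g$ be the $g$th unit vector. The maximiser in Eq.~(\ref{eq:V}) is unique, so the convex function $V$ is continuously differentiable, with $\nabla V(s)=\eta(s)\in D$.

(a) Let $v(\mu)=V(s-\mu\one)$. Since $\rho(z)=\max_{-\alpha\le y\le1-\alpha}yz$, we have $v(\mu)\ge\sum_g\rho(s_g-\mu)-\max_DP$. Hence $v$ grows linearly in $|\mu|$, and $\nu_s$ is well defined. Integration by parts gives $\int v'\,d\nu_s=0$ and $\int\mu v'(\mu)\,d\nu_s=1/\beta$. As $v'(\mu)=-\langle\eta(s-\mu\one),\one\rangle$, the first identity is (a). The second gives
\begin{equation}\label{eq:parts}
\int\langle\eta(s-\mu\one),\,s-\mu\one\rangle\,\nu_s(d\mu)=\langle h(s),s\rangle+\sqrt N .
\end{equation}

(b) Let $\widetilde V(s)=-\beta^{-1}\log\int e^{-\beta V(s-\mu\one)}d\mu$. By dominated convergence, $\widetilde V$ is continuously differentiable with gradient $h$. By (F2) it is convex. Thus $r\mapsto h_g(s+re_g)$ is continuous and nondecreasing, with values in $[-\alpha,1-\alpha]$.

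To find its limits, fix $y\in\{-\alpha,1-\alpha\}$. The coordinate sums of the vectors $\zeta\in D$ with $\zeta_g=y$ fill the interval
\[
[\,y-\alpha(N-1),\ y+(1-\alpha)(N-1)\,].
\]
Zero is an interior point, because $N\min(\alpha,1-\alpha)>1$. Choose two such vectors with sums $c>0$ and $-c$. Using them as candidates in Eq.~(\ref{eq:V}) gives
\[
V(s+re_g-\mu\one)\ge yr+c|\mu|-C,
\]
with $C$ independent of $r$ and $\mu$. Hence $\widetilde V(s+re_g)\ge yr-C'$ for all $r$. Taking $y=1-\alpha$ forces the derivative $h_g(s+re_g)$ to tend to $1-\alpha$ as $r\to\infty$. Taking $y=-\alpha$ forces it to tend to $-\alpha$ as $r\to-\infty$.

So $z\mapsto\alpha+h_g(s^{g\leftarrow z})$ is a continuous distribution function. For $U_g\in(0,1)$, the set in Eq.~(\ref{eq:Q}) is therefore $(-\infty,Q_g]$ with $Q_g$ finite. Finally, $Q_g<z$ exactly when $U_g<\alpha+h_g(s^{g\leftarrow z})$.

(c) \emph{Step 1: a fixed intercept.} Define
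\[
\lambda_g(s)=(1-\alpha)\int_0^\infty\{\alpha+\eta_g(s-re_g)\}\,dr+\alpha\int_0^\infty\{1-\alpha-\eta_g(s+re_g)\}\,dr .
\]
Both integrands are nonnegative. Truncated at $x$, the two integrals equal
\[
\alpha x+V(s)-V(s-xe_g)\qquad\text{and}\qquad(1-\alpha)x+V(s)-V(s+xe_g).
\]
Write $\eta=\eta(s)$. Use $\eta^{g\leftarrow-\alpha}$ as a candidate for $V(s-xe_g)$, and $\eta^{g\leftarrow1-\alpha}$ as a candidate for $V(s+xe_g)$. For every $x$, the two expressions are then at most
\[
(\eta_g-y)s_g+P(\eta^{g\leftarrow y})-P(\eta),
\]
with $y=-\alpha$ and $y=1-\alpha$ respectively. These two values of $y$ average to zero under the weights $1-\alpha$ and $\alpha$. Thus $\lambda_g(s)\le\eta_gs_g+\E_gP(\eta)-P(\eta)$. Summing over $g$ gives, for every $s$,
\begin{equation}\label{eq:inner}
\sum_g\lambda_g(s)+\Psi(\eta(s))\le\langle\eta(s),s\rangle+K .
\end{equation}

\emph{Step 2: stability of the intercept.} Since $\partial_gV\in[-\alpha,1-\alpha]$, the differences $V(s+re_g-\mu\one)-V(s-\mu\one)$ lie, for all $\mu$, in one interval of length $|r|$. Hence $d\nu_{s+re_g}/d\nu_s\le e^{\beta|r|}$. By (b) and the definition of $\ell$,
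\[
\E_U\ell(s_g-Q_g)=(1-\alpha)\int_0^\infty e^{-\beta r}\{\alpha+h_g(s-re_g)\}\,dr+\alpha\int_0^\infty e^{-\beta r}\{1-\alpha-h_g(s+re_g)\}\,dr .
\]
Substitute Eq.~(\ref{eq:h}) for $h_g$. All integrands are nonnegative, so we may bound $e^{-\beta r}\nu_{s\pm re_g}$ by $\nu_s$ and exchange the integrals. This gives
\[
\E_U\ell(s_g-Q_g)\le\int\lambda_g(s-\mu\one)\,\nu_s(d\mu).
\]

\emph{Step 3: averaging.} Apply Eq.~(\ref{eq:inner}) at $s-\mu\one$ and integrate against $\nu_s$. Step 2 bounds the first term from below. Jensen's inequality gives $\Psi(h(s))\le\int\Psi(\eta(s-\mu\one))\,d\nu_s$. Eq.~(\ref{eq:parts}) evaluates the right-hand side.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
We first check, by induction on $t$, that the algorithm is well defined. Suppose that the earlier error columns lie in $D$. Each $\psi_{i,t}$ is continuous and convex. The matrix in its definition differs from a copy of $\Xi_{T_i}$ in at most $Nt$ entries, each by at most one. Put $Z_i=(f_i(\Xi_{T_i})-\E f_i(\Xi_{T_i}))_+$. The inequality $(z+a)^2/4\le z^2/3+a^2$ and (F1) give
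\[
0\le\psi_{i,t}\le\tfrac12\E e^{(Z_i+\sqrt{Nt})^2/4}\le\tfrac32e^{Nt}
\]
for all $i$. The series in Eq.~(\ref{eq:Psi}) therefore converges uniformly on $D$, and $\Psi_t$ is continuous and strictly convex. Lemma~\ref{lem:penalty} and Lemma~\ref{lem:step}(a),(b) now show that the thresholds are finite, that $H_{\cdot t}=h_t(S_{\cdot t})\in D$, and that this column sums to zero.

Let $W_t=\sum_iw_i\psi_{i,t}(H_{\cdot t})$ and $W_0=\sum_iw_i\E\phi_i(\Xi_{T_i})$. By (F1) with $c=1/4$, we have $W_0\le1$. Multiplying $\xi$ by $m^{j_i}_{\cdot t}$ replaces some of its independent coordinates by their mean, zero. By Jensen's inequality, this cannot increase the expectation of a convex function. Hence $\sum_iw_i\E\psi_{i,t}(\xi)\le W_{t-1}$, where audits with $T_i<t$ contribute equally to both sides. It follows that
\[
\E\Psi_t(\xi)\le W_{t-1}+\sigma^2/t^2 .
\]
Also $\Psi_t(H_{\cdot t})\ge W_t$. By Lemma~\ref{lem:penalty}, we may apply Lemma~\ref{lem:step}(c) with $K=\E\Psi_t(\xi)$, which yields
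\[
\sum_g\E_U\ell(S_{gt}-Q_{gt})+W_t\le\sum_gH_{gt}S_{gt}+\sqrt N+W_{t-1}+\sigma^2/t^2 .
\]
Sum over $t\le T$. Eq.~(\ref{eq:master}) follows from $W_0+\sum_t\sigma^2/t^2\le2$ and $W_T\ge\sum_{i:T_i=T}w_i\phi_i(H_T^{j_i})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
(a) Since $\ell\ge0$ and $|H_{gt}|\le1$, Eq.~(\ref{eq:master}) gives $w_i\phi_i(H^{j_i}_{T_i})\le e^{\Lambda_{T_i}}$. Take logarithms.

(b) Each standard audit with parameters $T$ and $j$ has $2/w_i\le16Nj^2T^2\le(4jNT)^2$. A row sum of $\Xi_T$ has mean zero and variance $\sigma^2T$, so its expected absolute value is at most $\sigma\sqrt T$. Now apply (a).

(c) As $H_{gt}\in[-\alpha,1-\alpha]$, we have $H_{gt}S_{gt}\le\rho(S_{gt}-M_{gt})+H_{gt}M_{gt}$. For any finite family $(L_j)$, duality of the operator and nuclear norms gives
\[
\langle H_T,M\rangle\le\Big\|M-\sum_jm^j\circ L_j\Big\|_1+\sum_j\|H_T^j\|_{\op}\|L_j\|_* .
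\]
By (b), $\langle H_T,M\rangle\le NT\,\Gamma(M)$. Substitute in Eq.~(\ref{eq:master}), drop the nonnegative audit terms, and use $(T\sqrt N+2)/(NT)\le3/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Fix $g$ and $t$, and omit them from the notation. Let $\bar Q$ be $Q$ clipped to $[-1,1]$. The conditional coverage is $F(Q)=F(\bar Q)$; put $a=F(\bar Q)-(1-\alpha)$. Clipping moves $Q$ towards $S$ without crossing it, so
\[
\ell(S-Q)\ge\ell(S-\bar Q)\ge\rho(S-\bar Q)-2/\sqrt N .
\]
Both $\bar Q$ and $Q^*$ are $\mathcal G$-measurable. Hence
\[
\E[\rho(S-\bar Q)-\rho(S-Q^*)\mid\mathcal G]=\int_{Q^*}^{\bar Q}\{F(z)-(1-\alpha)\}\,dz\ge\frac{a^2}{2\kappa}.
\]
For the last step, the integrand is monotone, vanishes at $Q^*$ and equals $a$ at $\bar Q$. Being $\kappa$-Lipschitz, it encloses a triangle of height $|a|$ and base $|a|/\kappa$. Now average over $g$ and $t$, and take expectations in Theorem~\ref{thm:audit}(c) with $M=Q^*$. This proves the main bound.

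(a) Since $|S_{gt}|\le1$, we have $\Lambda_T\le\log(4NT)$. Also $\log(4NT)\le(2/e)(N+T)$. Thus
\[
\Delta_{1,T}\le2\sqrt{3\log(4NT)}\le3(\sqrt N+\sqrt T).
\]
Taking $L_1=Q^*$ and using Eq.~(\ref{eq:omega}) gives $\Gamma(Q^*)\le9R/\sqrt n$. Finally, $2(9R+5)\le28R$.

(b) Fix $\varepsilon>0$. Choose a dyadic mesh such that every $q_g$ and $q'_t$ varies by at most $\varepsilon$ on each product of two cells. Finitely many cubes $B_j$ of this mesh meet $[0,1]^d$; pick $x_j\in B_j\cap[0,1]^d$ in each. Let $r$ cells meet $[0,1]^k$, and round $u_g,v_t$ to fixed representatives $\bar u_g,\bar v_t\in[0,1]^k$ of their cells. Put
\[
(L_j)_{gt}=q_g(x_j,\bar v_t)+q'_t(x_j,\bar u_g).
\]
The first summand has at most $r$ distinct columns, and the second at most $r$ distinct rows. Their entries are bounded by one, so $\|L_j\|_*\le2\sqrt{rNT}$. Also $\|Q^*-\sum_jm^j\circ L_j\|_1\le2\varepsilon NT$. Hence $\Gamma(Q^*)\le2\varepsilon+C_\varepsilon/\sqrt n$, where $C_\varepsilon$ depends only on the finitely many cells chosen. Let $n\to\infty$ and then $\varepsilon\to0$.
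\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
A permutation of the groups preserves the law of $\xi$ and the standard list with its weights. By induction on $t$, permuting the input trajectories therefore permutes the rows of $H_T$ in the same way. So these rows are exchangeable. Each column sums to zero, which forces $\E H_{gt}=0$. This is the first claim.

Let $\one_J$ be the indicator vector of $J$. Exchangeability and Theorem~\ref{thm:audit}(b) give
\[
\E(H_T\one_J)_g^2=\frac1N\E\|H_T\one_J\|_2^2\le\frac{|J|}N\E(\omega_{N,T}+\Delta_{1,T})^2 .
\]
The quantity to be bounded equals $|\E[(H_T\one_J)_g\one_{\mathcal A}]|/(|J|\Pr(\mathcal A))$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $q$ with $F(q)=1-\alpha$, and realise $\Xi_T$ as the matrix with entries $\Xi_{gt}=\one\{S_{gt}>q\}-\alpha$. Since $Q_{gt}$ is independent of $S_{gt}$,
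\[
\E(H_{gt}-\Xi_{gt})^2\le\E|H_{gt}-\Xi_{gt}|\le\Pr\big(\one\{S_{gt}>Q_{gt}\}\ne\one\{S_{gt}>q\}\big)=\E|F(Q_{gt})-(1-\alpha)| .
\]
Thus $\E\|H_T-\Xi_T\|_F^2\le NT\sqrt{\Err_{N,T}}=o(NT)$.

Write $x=\sqrt N+\sqrt T$. By (F4), there is $c>0$ such that, with probability tending to one, at least $cN$ singular values of $\Xi_T$ exceed $(\sigma-\varepsilon/2)x$. Suppose that this event occurs and that $\|H_T\|_{\op}<(\sigma-\varepsilon)x$. Each of the corresponding orthonormal right singular vectors $v$ then has $\|(\Xi_T-H_T)v\|_2\ge\varepsilon x/2$. Hence $\|\Xi_T-H_T\|_F^2\ge c\varepsilon^2NT/4$. By Markov's inequality, this has probability tending to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\lceil\sqrt n/R\rceil$ and $\delta=1/(4\sqrt b)$. Then $b\le n$, $b\le2\sqrt n/R$ and $\delta\le1/4$. For $\tau\in\{-1,1\}$, let $\mathbb P_\tau$ have density $(1+\tau\delta)/2$ on $[-\frac12,\frac12]$ and $(1-\tau\delta)/2$ on the rest of $[-1,1]$. Under $\mathbb P_\tau$, the score $|Y|$ has density at most $2$ and $(1-\alpha)$-quantile
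\[
1-\frac\alpha{1-\tau\delta}=1-\frac\alpha{1-\delta^2}-\tau\frac{\alpha\delta}{1-\delta^2}.
\]

\emph{The family of laws.} Split the shorter axis of the panel into $k=\lceil n/b\rceil\le2n/b$ blocks of size at most $b$. Assign a sign to each pair consisting of a block and an index on the other axis. Draw the responses independently from the corresponding laws $\mathbb P_\tau$. The $N\times T$ matrix of signs has rank at most $k$, and so has nuclear norm at most $\sqrt{kNT}$. Since $\delta\sqrt k\le\sqrt{2n}/(4b)\le\sqrt2R/4$, we have $\delta\sqrt k/(1-\delta^2)\le R$. Therefore
\[
\|Q^*\|_*\le(1-\alpha+\alpha R)\sqrt{NT}\le R\sqrt{NT}.
\]

\emph{No interval suits both signs.} We claim that every interval $C$ satisfies
\begin{equation}\label{eq:two}
\sum_{\tau=\pm1}\big(\mathbb P_\tau(Y\notin C)-\alpha\big)^2\ge\alpha^2\delta^2 .
\end{equation}
Let $x$ be half the Lebesgue measure of $[-1,1]\setminus C$. The two miss probabilities average to $x$. If $x>1/4$, the sum is at least $2(x-\alpha)^2\ge1/200\ge\alpha^2\delta^2$. If $x\le1/4$, then $C$ contains $(-\frac12,\frac12)$, and the miss probabilities are $(1-\tau\delta)x$. The sum is then
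\[
2(x-\alpha)^2+2\delta^2x^2\ge2\delta^2\{(x-\alpha)^2+x^2\}\ge\alpha^2\delta^2 .
\]

\emph{The sign cannot be learned.} Draw the signs independently and uniformly. Fix an entry, and condition on all signs but its own. At most $b-1$ other entries depend on this sign. The Kullback--Leibler divergence between the two laws of the available information is therefore at most
\[
b\delta\log\frac{1+\delta}{1-\delta}\le\frac{8b\delta^2}3=\frac16 .
\]
By Pinsker's inequality, their total variation distance is below $1/2$. Integrating Eq.~(\ref{eq:two}) against the minimum of the two laws shows that the mean-square error of this entry, averaged over its sign, is at least $\alpha^2\delta^2/4=\alpha^2/(64b)$. Average over the entries. Some choice of signs then has $\Err_{N,T}\ge\alpha^2/(64b)\ge\alpha^2R/(128\sqrt n)$.

For the last claim, take $b=1$ and $\delta=1/4$. Give each group its own sign at the given date, and use $\tau=1$ at all other dates. Then $Q^*$ has rank at most two, and the same argument gives $\alpha^2/64$ at that date.
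\end{proof}

\subsection{Additional Results}\label{app:extra}

\textbf{Realised misses.} Fix the data, $T$ and $j$. Let $\widehat H_T^j$ have entries $m^j_{gt}(\one\{Y_t^{(g)}\notin\widehat C_t^{(g)}\}-\alpha)$. The stored columns do not depend on $U$, so $\widehat H_T^j-H_T^j$ has independent centred entries, each confined to an interval of length one. By Theorem~\ref{thm:audit}(b), (F1) and Eq.~(\ref{eq:sym}), with probability at least $1-\delta$,
\[
\|\widehat H_T^j\|_{\op}\le\omega_{N,T}+\Delta_{j,T}+\sqrt{\pi/2}\,(\sqrt N+\sqrt T)+\sqrt{2\log(1/\delta)} .
\]

\textbf{A closed-form penalty.} Here we use a trace-exponential potential of the kind in \citet{Foster2018}. Fix a horizon $T$ and $\theta\in(0,1]$. In dimension $N+T$, put $Z_{gt}=e_ge_{N+t}^\top+e_{N+t}e_g^\top$ and
\[
A_t(\eta)=\bar A_{t-1}+\sum_g(\theta\eta_gZ_{gt}-\theta^2Z_{gt}^2),\qquad\bar A_0=0,\qquad\bar A_t=A_t(H_{\cdot t}).
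\]
Replace Eq.~(\ref{eq:P}) by $P_t(\eta)=\tr e^{A_t(\eta)}/(N+T)$. Evaluating this penalty takes one eigendecomposition.

\begin{proposition}
This variant has finite intervals, and has exact cross-sectional coverage under the hypothesis of Theorem~\ref{thm:cross}. On every dataset,
\[
\|H_T\|_{\op}\le\theta\max(N,T)+\frac{\Lambda_T+\log(N+T)}\theta .
\]
With $\theta^2=\log(N+T)/(N+T)$, the hypotheses of Theorem~\ref{thm:cond}(a) give $\Err_{N,T}=O(\kappa R\sqrt{\log(N+T)/n})$.
\end{proposition}

\begin{proof}
The function $\tr\exp$ is strictly convex on symmetric matrices, and $A_t$ is affine and injective. So $P_t$ is strictly convex. Write $A=A_t(\eta)$. For $|c|\le\theta$, the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
\[
\tr e^{A+cZ_{gt}}\le\tr\big[e^A(I+cZ_{gt}+\theta^2Z_{gt}^2)\big].
\]
Take $c=\theta(\xi_g-\eta_g)$, average over $\xi_g$, and sum over $g$. By convexity of $\tr\exp$,
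\[
(N+T)\sum_g(\E_gP_t-P_t)(\eta)\le\tr[e^A(\bar A_{t-1}-A)]\le\tr e^{\bar A_{t-1}}-\tr e^A .
\]
Lemma~\ref{lem:step} thus applies with $\Psi=P_t$ and $K=\tr e^{\bar A_{t-1}}/(N+T)$. Summing over $t$ gives Eq.~(\ref{eq:master}) with the audit terms replaced by $\tr e^{\bar A_T}/(N+T)$. Since $\sum_{g,t}Z_{gt}^2=\operatorname{diag}(TI_N,NI_T)$, the largest eigenvalue of $\bar A_T$ is at least $\theta\|H_T\|_{\op}-\theta^2\max(N,T)$. This proves the norm bound. The construction is symmetric in the groups, so the proof of Theorem~\ref{thm:cross} applies. The proofs of Theorems~\ref{thm:audit}(c) and~\ref{thm:cond}(a), with $L_1=Q^*$ and the new norm bound, give the last claim.
\end{proof}

\textbf{Forecasting with $N$ fixed.} When no current responses are available, one can treat each group alone. Take $N=1$, drop the condition $N\min(\alpha,1-\alpha)>1$, and replace Eq.~(\ref{eq:h}) by $h_t=\eta_t$. This is a form of defensive forecasting and has no exact cross-sectional guarantee. We record it for comparison with the longitudinal setting of \citet{Batra2023}.

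\begin{proposition}
This variant has finite intervals. Suppose that Assumption~\ref{ass} holds, that $X_t\in[0,1]^d$, and that $Q_t^*=q(X_t)$ for a fixed continuous function $q$. Then $\Err_{1,T}\to0$ as $T\to\infty$.
\end{proposition}

\begin{proof}
The function $\alpha+\eta_t$ is continuous and nondecreasing, because $V_t$ is convex and differentiable. Step 1 of Lemma~\ref{lem:step} does not use the condition on $N$. It shows that $\lambda_1$ is finite, which forces the limits $0$ and $1$. So $Q_t$ is finite, and $\E_U\rho(S_t-Q_t)=\lambda_1(S_t)$. Using Eq.~(\ref{eq:inner}) in place of Lemma~\ref{lem:step}(c) gives Eq.~(\ref{eq:master}) with $\rho$ in place of $\ell$ and without the term $T\sqrt N$. Theorem~\ref{thm:audit}(b) follows as before. Since clipping does not increase $\rho$, the proof of Theorem~\ref{thm:cond} gives
\[
T\,\Err_{1,T}\le2\kappa\big(\E\langle H_T,Q^*\rangle+2\big).
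\]
Approximate $q$ within $\varepsilon$ by a function that is constant on each of finitely many dyadic cubes. The second bound in Theorem~\ref{thm:audit}(b) then gives $\langle H_T,Q^*\rangle\le\varepsilon T+O(\sqrt{T\log T})$, with a nonrandom constant. Let $T\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\end{document}
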